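# A Short Proof of the Rates of Social Learning from a Summary Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Larson showed that in normal-quadratic social learning from an average of past actions, precision grows like $\sum_{m\le n}1/P_m$, where $P_m$ is the size of the pool of visible actions. We give one short proof, with exact constants, for both his population average and sample average models. As in his paper, actions exit the pool uniformly and agents choose the best weighted average of their two signals. Unless samples have size one, the shock common to a cohort must have positive variance; the result is false otherwise. The new ingredient is an inequality, proved by a short induction, showing that with samples of two or more the dispersion of actions in the pool is of second order.

## 1 Introduction

We revisit the main result of Larson [6] on how fast people learn when all they know about their predecessors is an average action. In his model PA, an agent sees the average over a pool of earlier actions. In model SA, she sees the average of $S$ random draws from that pool. If the pool has size $P_n$ at stage $n$, then in both models learning proceeds at rate $R_n=\sum_{m\le n}1/P_m$. This rate runs from $n$, for a bounded pool, down to $\ln n$, for a pool that nobody leaves. These are Propositions 2 and 6 of [6].

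Our aim is to prove both more simply, including the limiting constants. We keep Larson's assumptions, in particular uniform exit and linear decision rules. We also make explicit a condition that the statements need: except when $S=1$, the cohort shock must have positive variance.

The argument starts from the fact that the covariance between two sampled actions is the mean squared error of the pool average. This error obeys the same equation in both models. Sampling matters only because it adds a fraction of the pool's dispersion to the error in an agent's observation. When $S\ge2$, each new cohort removes dispersion at a first-order rate, while the error of the pool average moves at a second-order rate. A bound on dispersion by a multiple of the square of that error therefore reproduces itself from stage to stage. Given this bound, a single limit calculation settles both models.

The only other proofs we know are Larson's.¹ For model SA, he passes through a separate proposition on error correlations, supported by three lemmas: a bound on a ratio of errors, a lower bound on the covariance, and a dichotomy for the gap between variance and covariance (Proposition 5 and Lemmas 7–9 of [6]). Our induction replaces this whole chain and gives a stronger conclusion. For model PA alone the saving is smaller. We show at the outset that the error vanishes, which removes his separate convergence arguments for the factors of the precision increment.

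Several ingredients are borrowed. The contrast between first-order and second-order adjustment is the intuition Larson gives for his Proposition 5. Like him, we finish by taking reciprocals and applying the Stolz–Cesàro theorem; passing to reciprocals is the classical way to treat recursions such as $x_{n+1}=x_n-x_n^2$ (see de Bruijn [4]). Our first bound in model SA is a quantitative form of the improvement principle of Banerjee and Fudenberg [1] and Smith and Sørensen [7]. Trapping a fast variable in a region defined by a slow one is a standard device in dynamical systems.

The model itself descends from Vives [8], where noise in the observed average slows learning. Krishnamurthy and Rojas [5] and Da Col and Rojas [2] extend that mechanism to chains and trees, and Dasaratha and He [3] study the confounding of early signals in networks. We use none of their results.

Section 2 describes the model. Section 3 derives the equations of motion and treats model PA, Section 4 treats model SA, and Section 5 concludes. The proofs follow the references.

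¹ Numbering and comparisons refer to the July 2011 version of [6]. We have not examined the proofs in the journal version, which also treats noisy observation of actions.

## 2 The Model

At each stage $n=1,2,\dots$ a unit mass of agents arrives. Each chooses an action to minimize its expected squared distance from an unknown $\theta$, on which priors are diffuse. Agent $i$ of cohort $n$ has the private signal $\theta+\varepsilon_n+\varepsilon_{n_i}$. The cohort shocks $\varepsilon_n\sim N(0,v_c)$ and the individual shocks $\varepsilon_{n_i}\sim N(0,v-v_c)$ are all independent, with $v>0$ and $0\le v_c\le v$.

The pool $\mathcal P_1$ consists of the first cohort's actions. To form $\mathcal P_n$, a mass $d_{n-1}\in[0,1]$ leaves $\mathcal P_{n-1}$ and all of cohort $n$ enters. The sequence $d_n$ converges, and departures satisfy the following condition.

**Uniform Exit** All members of the pool are equally likely to leave.

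The size of the pool is given by $P_1=1$ and $P_n=P_{n-1}+1-d_{n-1}$, so $1\le P_{n-1}\le P_n\le n$. The newest cohort's share of the pool is $p_n=1/P_n$. Thus
$$p_n\downarrow p_\infty\in[0,1],\qquad R_n=\sum_{m=1}^n p_m\to\infty .$$

An agent in cohort $n\ge2$ also receives one of two observations.

**Population Average (PA)** She sees the mean action $\bar x_{n-1}$ in $\mathcal P_{n-1}$.

**Sample Average (SA)** She sees the mean of $S\ge1$ actions drawn at random from $\mathcal P_{n-1}$.

We adopt the usual continuum convention. Given $\theta$ and the cohort shocks, individual shocks and sampling errors average out exactly, and draws from $\mathcal P_n$ are i.i.d. with mean $\bar x_n$.

Agents in the first cohort act on their private signals. Each later agent chooses the weighted average of her private signal and her observation that minimizes expected loss. In model PA all errors are normal, so this is her posterior mean. In model SA it is the decision rule used in Lemma 1 of [6].

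Let $y,y'$ be two draws from $\mathcal P_n$. Larson's measures of error are
$$\kappa_n=E(\bar x_n-\theta)^2,\qquad \hat\kappa_n=E(y-\theta)^2,\qquad \hat\rho_n=E\big[(y-\theta)(y'-\theta)\big].$$
Learning is *at rate* $g(n)$ if $g(n)$ times the error ($\kappa_n$ in PA, $\hat\kappa_n$ in SA) has a finite, positive limit.

## 3 Equilibrium

### 3.1 Equations of Motion

Conditioning on the cohort shocks shows that $\hat\rho_n=\kappa_n$, and Jensen's inequality gives $\kappa_n\le\hat\kappa_n$. Measure errors in units of $v$:
$$a_n=\frac{\hat\kappa_n}{v},\qquad b_n=\frac{\kappa_n}{v}=\frac{\hat\rho_n}{v},\qquad c=\frac{v_c}{v}.$$
Then $a_1=1$ and $b_1=c$. In these units, an observation from $\mathcal P_n$ has mean squared error
$$k_n=b_n+\frac{a_n-b_n}{S},\tag{1}$$
where model PA corresponds to $S=\infty$.

A cohort $n$ agent's private error is independent of her observation. If she puts weight $\alpha$ on her private signal, her loss is $\alpha^2+(1-\alpha)^2k_{n-1}$. The optimal weight is
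$$\alpha_n=\frac{k_{n-1}}{1+k_{n-1}},$$
and the minimized loss is also $\alpha_n$. So her action has precision $1/(v\alpha_n)$. Uniform exit leaves the distribution of the surviving actions unchanged, and hence
$$a_n=(1-p_n)a_{n-1}+p_n\alpha_n.\tag{2}$$

In either model, the observations of cohort $n$ average to $\bar x_{n-1}$. Therefore $\bar x_n=(1-p_n\alpha_n)\bar x_{n-1}+p_n\alpha_n(\theta+\varepsilon_n)$, which gives
$$b_n=(1-p_n\alpha_n)^2b_{n-1}+c\,p_n^2\alpha_n^2.\tag{3}$$

If $v_c>0$, then $b_n>0$ for all $n$, because $p_n\alpha_n<1$. If $v_c=0$, then $\alpha_n$ is irrelevant to (3) and $b_n=0$ for all $n$. In that case neither $R_n\kappa_n$ nor $R_n\hat\rho_n$ can have a positive limit, which explains the hypothesis $v_c>0$ below.

### 3.2 Learning from the Population Average (PA)

Define
$$\eta=\frac1{2-c\,p_\infty}\in\big[\tfrac12,1\big].$$
One limit calculation serves both models.

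**Lemma 1** *Let $v_c>0$. In either model, if $b_n\to0$ and $k_n/b_n\to1$, then $R_nb_n\to\eta$ and $R_n\alpha_n\to\eta$.*

In model PA we have $k_n=b_n$, so it only remains to check that the error vanishes. This yields Proposition 2 of [6].

**Proposition 1** *In model PA with $v_c>0$, both $R_n\kappa_n$ and $vR_n\alpha_n$ tend to $v\eta$. Thus learning is at rate $R_n$. Moreover:*

1. *If $P_n$ is bounded, then $R_n/n\to p_\infty>0$, so learning is at rate $n$.*
2. *If $P_n$ is unbounded, then $R_n/n\to0$.*
3. *If $d_n\to\bar d<1$, as happens when $d_n$ is bounded away from 1, then $R_n/\ln n\to1/(1-\bar d)$, so learning is at rate $\ln n$.*

The rate $R_n$ also measures how quickly old actions disappear.

**Corollary 1** *Fix a cohort $m$ with $P_{m+1}>1$, so that it does not exit all at once. If $\lambda_n$ is its share of $\mathcal P_n$, then $\ln(1/\lambda_n)/R_n$ has a finite, positive limit.*

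## 4 Learning from a Sample Average (SA)

Two facts bring model SA within reach of Lemma 1. First, a sample average is at least as accurate as a single draw, and an agent improves on a single draw by using her own signal. This forces errors to zero.

**Lemma 2** *In model SA, suppose that $v_c>0$ or $S=1$. Then $a_n$ is decreasing and $a_n\le2/R_n$.*

Second, the dispersion $a_n-b_n$ is negligible next to $b_n$.

**Proposition 2** *In model SA with $S\ge2$ and $v_c>0$, there is a constant $C$, depending on the primitives, such that*
$$0\le a_n-b_n\le C\,b_n^2\qquad\text{for all } n .$$

To see why, note that averaging two or more draws cuts the dispersion in an observation at least in half. The arrival of cohort $n$ therefore lowers $a$ by at least $p_n/2$ times the dispersion. Meanwhile $b$ falls by a fraction of at most $2p_na_{n-1}$. Once $a$ is small, the boundary $Cb^2$ recedes too slowly for the dispersion to cross it.

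Proposition 2 and Lemma 2 show that the error correlation of two draws is $\hat\rho_n/\hat\kappa_n=1-O(1/R_n)$. This sharpens Proposition 5 of [6], which says that the correlation tends to one. Proposition 6 of [6] now follows.

**Proposition 3** *In model SA, learning is at rate $R_n$ in each of the following cases.*

1. *If $S=1$, then $R_n\hat\kappa_n\to v$, for any $v_c\in[0,v]$.*
2. *If $S\ge2$ and $v_c>0$, then $R_n\hat\kappa_n$, $R_n\hat\rho_n$ and $vR_n\alpha_n$ all tend to $v\eta$.*

The descriptions of $R_n$ in Proposition 1 and Corollary 1 concern only the pool, so they apply here as well.

## 5 Concluding Remarks

The proof shows why the limiting constant is the same for a sample of two as for the whole pool. For $S\ge2$, the sample size enters only through the inequalities $b_n\le k_n\le(a_n+b_n)/2$. Proposition 2 and part 2 of Proposition 3 therefore hold, with the same proofs, for any deterministic sequence of sample sizes $S_n\in\{2,3,\dots,\infty\}$. The argument does rely on uniform exit, which is what reduces the model to equations (2) and (3).

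## 6 Proofs

The only outside result we use is the Stolz–Cesàro theorem, in this form.

**(SC)** *If $w_n>0$, $\sum w_n=\infty$, and $(z_n-z_{n-1})/w_n\to L\in\mathbb R$, then $z_n/\sum_{m\le n}w_m\to L$.*

Throughout, $a,b,k$ denote values at stage $n-1$, primes denote values at stage $n$, and $p=p_n$, $\alpha=\alpha_n$.

**Lemma 1**

Put $\gamma=\alpha/b$ and $h=\gamma\,\big(2-p\gamma(b+c)\big)$. Equation (3) reads $b'=b(1-phb)$, so
$$\frac1{b'}-\frac1b=p\,\frac{h}{1-phb}.\tag{4}$$
The hypotheses give $\gamma=(k/b)/(1+k)\to1$. Hence $h\to2-cp_\infty=1/\eta$ and $b'/b\to1$. By (SC) with $w_n=p_n$, we get $R_nb_n\to\eta$. Then $R_n\alpha_n=\gamma\,(b/b')\,R_nb_n\to\eta$. ∎

**Proposition 1**

Here $k=b$, so $\gamma=1/(1+b)$ and $\gamma(b+c)\le1$. Hence $h\ge1/(1+b)$, and $b_n$ decreases from $b_1\le1$. The right side of (4) is then at least $p/2$, so $b_n\to0$ and Lemma 1 applies.

By (SC), $R_n/n\to p_\infty$, which is positive exactly when $P_n$ is bounded. If $d_n\to\bar d<1$, then (SC) gives $P_n/n\to1-\bar d$. Applying it again with $w_n=1/n$ gives $R_n/\ln n\to1/(1-\bar d)$. ∎

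**Corollary 1**

For $n>m$ we have $p_n\le p_{m+1}<1$ and $\lambda_n=(1-p_n)\lambda_{n-1}$. The ratio $-\ln(1-p_n)/p_n$ has a limit in $[1,\infty)$. By (SC), $\ln(1/\lambda_n)/R_n$ has the same limit. ∎

**Lemma 2**

Since $k\le a$, we have $0<\alpha\le a/(1+a)$. By (2), $0<a'\le a-pa^2/(1+a)$, which rearranges to
$$\frac1{a'}-\frac1a\ \ge\ \frac{p}{1+(1-p)a},\qquad\text{with equality if } S=1.\tag{5}$$
So $a_n$ decreases from $a_1=1$, and the right side of (5) is at least $p/2$. Summing gives $1/a_n\ge R_n/2$. ∎

**Proposition 2**

Let $\delta=a-b\ge0$. Since $S\ge2$, we have $\alpha\le k\le a-\delta/2$. Equations (2) and (3) then give
$$a'\le a-\frac{p\delta}{2},\qquad b'\ge(1-2pa)\,b.\tag{6}$$
Subtract, and use $ab=b^2+b\delta\le b^2+a\delta$:
$$\delta'\le\Big(1-\frac p2+2pa\Big)\delta+2pb^2 .$$

By Lemma 2, choose $N$ with $a_n\le1/24$ for all $n\ge N$. Since every $b_n$ is positive, we can choose $C\ge8$ so that the claim holds at stages $1,\dots,N$. If $n>N$ and $\delta\le Cb^2$, then
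$$\delta'\ \le\ Cb^2\Big(1-\frac p4+2pa\Big)\ \le\ Cb^2(1-4pa)\ \le\ C\,b'^2 .$$
The three inequalities use, in turn, $C\ge8$, $a\le1/24$, and the square of the second inequality in (6). This completes the induction. ∎

**Proposition 3**

If $S=1$, then (5) is an equality and $a_n\to0$. So (SC) gives $R_na_n\to1$.

If $S\ge2$, then $b_n\le a_n\to0$ by Lemma 2. By (1) and Proposition 2,
$$1\le \frac{k_n}{b_n}\le\frac{a_n}{b_n}\le1+Cb_n\to1 .$$
Lemma 1 gives $R_nb_n\to\eta$ and $R_n\alpha_n\to\eta$, and the display gives $R_na_n\to\eta$. Multiplying by $v$ yields the stated limits. ∎
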